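\documentclass[prl,amsmath,amssymb,onecolumn,notitlepage,10pt]{revtex4-1}
\usepackage{hyperref}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Var}{Var}
\newcommand{\moy}[1]{\langle #1 \rangle}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Entanglement Entropy and Counting Statistics of Rotating Fermions
in a Disk from One Poisson Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $N$ non-interacting fermions fill the first $N$ orbitals of the lowest
Landau level, as they do in the ground state of a rapidly rotating harmonic
trap. For a disk centered at the origin, Lacroix-A-Chez-Toine, Majumdar and
Schehr found the R\'enyi entropies of order $q\geq1$ and the number cumulants
of order $p\geq2$, exactly at finite $N$ and to leading order in three large
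$N$ regimes. We give a short and complete proof of these results. Each
observable is exactly an integral of a function of the distribution function of
a single Poisson variable, and $N$ enters only through the lower limit of
integration. The central limit theorem and Chebyshev's inequality then give one
estimate, uniform in $N$, which contains both the extended bulk and the edge.
It follows that the entropy is asymptotically proportional to the number
variance in the extended bulk, and on no interval of the edge region.
\end{abstract}

\maketitle

The number of fermions in a region can be counted in an experiment, whereas the
entanglement of that region with its complement is hard to measure. It is
therefore useful to know when the variance of the first determines the entropy
of the second. Lacroix-A-Chez-Toine, Majumdar and Schehr \cite{LMS} answered
this question for a disk of radius $r$ at the center of a rapidly rotating Fermi
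gas, whose particles are distributed like the eigenvalues of a complex Ginibre
matrix. They found that the two quantities are proportional for a large disk
inside the gas, but not when the boundary of the disk reaches the edge.

Their derivation writes each observable as a sum of $N$ terms involving
incomplete gamma functions. It then replaces these functions by a saddle-point
approximation and the sum by an integral, regime by regime, without estimating
the errors. The same route was recently followed for excited states
\cite{GDMK}. Several rigorous treatments exist. Fenzl and Lambert \cite{FL}
obtain the counting statistics in the bulk and at the edge from a two-term
expansion of the gamma distribution functions with summable remainders, and they
also prove an area law for the entropy. Charlier \cite{Cha} uses the uniform
expansion of the incomplete gamma function and cuts the sum into several ranges.
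Akemann, Byun and Ebke \cite{ABE} treat the variance for a class of radial
potentials. Charles and Estienne \cite{CE} treat smooth domains in a filled
Landau level, using Bergman kernel asymptotics and a generalized Laplace method.
These works also yield lower-order terms or more general models, which are not
our aim.

In this Letter we show that the results of Ref.~\cite{LMS} require no expansion
of the incomplete gamma function, no division of the sum into ranges and no
Riemann sum approximation. The $N$ incomplete gamma functions are the successive
steps of the tail of \emph{one} Poisson variable, so each sum is already an
integral [Eq.~\eqref{exact}]. A single application of dominated convergence, in
which $N$ plays no role, gives its limit. The only facts used in this step are
the mean, the variance and the Gaussian limit of the Poisson law, with no rate
of convergence.

The ingredients are known. The splitting of orbitals used at finite $N$ is due
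to Klich \cite{Kli}, and the independence that it exhibits goes back to Kostlan
\cite{Kos}. The Poisson form of the incomplete gamma function is classical and
is a familiar tool for the Ginibre density (see e.g.\ \cite{Mor}). Integrals of
a function of a distribution function, such as Gini's mean difference, are used
in statistics as measures of spread \cite{KM}. Treating entropies and cumulants
together, through test functions with a power bound at $0$ and $1$, follows
Ref.~\cite{CE}. Our contribution is to combine them so that the asymptotic
analysis disappears.

{\it Model.} Consider the one-particle Hamiltonian
$\hat H=(\hat{\bf p}^2+\hat{\bf r}^2)/2-\Omega\hat L_z$ in the plane, with
$\max(0,1-2/N)<\Omega<1$. In the coordinate $z=x+iy$, the ground state of $N$
non-interacting spinless fermions is the normalized Slater determinant
\cite{LMS}
\begin{equation}\label{state}
\Psi_0=\phi_1\wedge\cdots\wedge\phi_N\;,\qquad
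\phi_k(z)=\frac{z^{k-1}e^{-|z|^2/2}}{\sqrt{\pi\,(k-1)!}}\;.
\end{equation}
All statements below concern this state. For $r>0$, let $N_r$ be the number of
particles in the disk ${\cal D}_r=\{|z|\leq r\}$, let $\moy{N_r^p}_c$ be its
$p$th cumulant, and let $\rho_r$ be the reduced density matrix of the disk. The
R\'enyi entropy is $S_q(N,r)=(1-q)^{-1}\ln\Tr\rho_r^q$, and its limit $S_1$ at
$q=1$ is the von Neumann entropy. The mass of the $k$th orbital in the disk is
\begin{equation}\label{lambda}
\lambda_k=\int_{{\cal D}_r}|\phi_k|^2\,d^2z
=\int_0^{r^2}\frac{t^{k-1}e^{-t}}{(k-1)!}\,dt\in(0,1)\;.
\end{equation}
Set $s=\sqrt2\,(r-\sqrt N)$. As $N\to\infty$ we consider three regimes:
(i) the \emph{deep bulk}, where $r$ stays bounded;
(ii) the \emph{extended bulk}, where $r\to\infty$ and $s\to-\infty$;
(iii) the \emph{edge}, where $s$ stays bounded.
Regime (ii) includes $r=\zeta\sqrt N$ for every fixed $0<\zeta<1$.

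{\it Main results.} Let $\Phi(x)=\frac12\erfc(-x)$ be the distribution function
of a centered Gaussian of variance $1/2$. For $0<u<1$, and by continuity at the
endpoints, define
\begin{align}
h_q(u)&=\frac{\ln[u^q+(1-u)^q]}{1-q}\;,\qquad
h_1(u)=-u\ln u-(1-u)\ln(1-u)\;,\label{hq}\\
c_p(u)&=-\Li_{1-p}\Big(-\frac{u}{1-u}\Big)
=(-1)^{p+1}\Li_{1-p}\Big(1-\frac1u\Big)\;,\qquad p\geq2\;.\label{cp}
\end{align}
Here $\Li_{1-p}(w)=-(w\partial_w)^p\ln(1-w)$ is the rational function that
continues $\sum_{l\geq1}l^{p-1}w^l$. The equality of the two forms in
\eqref{cp} is proved below. The scaling functions and amplitudes are
\begin{align}
S_q^{\rm b}(r)&=\sum_{k\geq1}h_q(\lambda_k)\;,&
S_q^{\rm e}(s)&=\int_s^\infty h_q(\Phi(x))\,dx\;,&
\sigma_q&=S_q^{\rm e}(-\infty)\;,\label{defS}\\
{\cal K}_p^{\rm b}(r)&=\sum_{k\geq1}c_p(\lambda_k)\;,&
{\cal K}_p^{\rm e}(s)&=\int_s^\infty c_p(\Phi(x))\,dx\;,&
\kappa_p&={\cal K}_p^{\rm e}(-\infty)\;.\label{defK}
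\end{align}

\medskip\noindent{\bf Theorem.} {\it Fix a real $q\geq1$ and an integer
$p\geq2$.

{\rm(a)} For all $N\geq1$ and $r>0$,
\begin{equation}\label{finite}
S_q(N,r)=\sum_{k=1}^Nh_q(\lambda_k)\;,\qquad
\moy{N_r^p}_c=\sum_{k=1}^Nc_p(\lambda_k)\;.
\end{equation}

{\rm(b)} The series and integrals in \eqref{defS} and \eqref{defK} converge
absolutely. As $N\to\infty$,
\begin{equation}\label{scaling}
S_q(N,r)=\begin{cases}
S_q^{\rm b}(r)+o(1)&{\rm(i)}\\
\sqrt2\,r\,[\sigma_q+o(1)]&{\rm(ii)}\\
\sqrt{2N}\,[S_q^{\rm e}(s)+o(1)]&{\rm(iii)}
\end{cases}
\qquad
\moy{N_r^p}_c=\begin{cases}
{\cal K}_p^{\rm b}(r)+o(1)&{\rm(i)}\\
\sqrt2\,r\,[\kappa_p+o(1)]&{\rm(ii)}\\
\sqrt{2N}\,[{\cal K}_p^{\rm e}(s)+o(1)]&{\rm(iii)}
\end{cases}
\end{equation}
uniformly for bounded $r$ in {\rm(i)} and for bounded $s$ in {\rm(iii)}.
Moreover $S_q^{\rm b}(r)/r\to\sqrt2\,\sigma_q$ and
${\cal K}_p^{\rm b}(r)/r\to\sqrt2\,\kappa_p$ as $r\to\infty$.

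{\rm(c)} One has $\kappa_2=1/\sqrt{2\pi}$, and $\kappa_p=0$ for odd $p$. In the
extended bulk,
\begin{equation}\label{prop}
\frac{S_q(N,r)}{\Var(N_r)}\longrightarrow\alpha_q=\sqrt{2\pi}\,\sigma_q\;.
\end{equation}
At the edge, for fixed $s$, this ratio tends to
$S_q^{\rm e}(s)/{\cal K}_2^{\rm e}(s)$, which is not constant on any open
interval.}
\medskip

The next two sections contain the whole proof. The Supplementary Material, which
the proof does not use, treats the mean of $N_r$ and further properties of the
explicit quantities \eqref{defS} and \eqref{defK}.

{\it Entanglement entropy.} Write
$\phi_k=\sqrt{\lambda_k}\,\phi_k^{\rm in}+\sqrt{1-\lambda_k}\,\phi_k^{\rm out}$,
where $\phi_k^{\rm in}$ and $\phi_k^{\rm out}$ are the normalized restrictions
of $\phi_k$ to the disk and to its complement. These $2N$ functions are
orthonormal, because any two have disjoint supports or different angular
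momenta. Expanding the product \eqref{state} gives
\begin{equation}\label{schmidt}
\Psi_0=\sum_{I\subseteq\{1,\dots,N\}}\pm\sqrt{w_I}\,
\Big(\bigwedge_{k\in I}\phi_k^{\rm in}\Big)\otimes
\Big(\bigwedge_{k\notin I}\phi_k^{\rm out}\Big)\;,\qquad
w_I=\prod_{k\in I}\lambda_k\prod_{k\notin I}(1-\lambda_k)\;.
\end{equation}
The first factors are orthonormal as $I$ varies, and so are the second factors.
Hence the nonzero eigenvalues of $\rho_r$ are the $w_I$, and
$\Tr\rho_r^q=\prod_k[\lambda_k^q+(1-\lambda_k)^q]$. This proves the first
formula in \eqref{finite}, the case $q=1$ following by continuity.

For the asymptotics, let $f$ be any continuous function on $[0,1]$ such that,
for some constant $C$,
\begin{equation}\label{adm}
|f(u)|\leq C\min(u,1-u)^{3/4}\;.
\end{equation}
The function $h_q$ qualifies, since $h_q(u)=h_q(1-u)$ and, as $u\to0$,
\begin{equation}\label{hsmall}
h_q(u)\sim\frac{q}{q-1}\,u\quad(q>1)\;,\qquad h_1(u)\sim-u\ln u\;.
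\end{equation}

Let $X$ be a Poisson variable of mean $r^2$. Repeated integration by parts in
\eqref{lambda} gives
$\lambda_k=1-e^{-r^2}\sum_{j<k}r^{2j}/j!=\Prob(X\geq k)$. Thus $\Prob(X>t)$
equals $\lambda_k$ for $k-1\leq t<k$, and it equals $1$ for $t<0$. Since
$f(1)=0$, we obtain the exact identity
\begin{equation}\label{exact}
\sum_{k=1}^Nf(\lambda_k)=\int_{-\infty}^Nf\big(\Prob(X>t)\big)\,dt
=\sqrt2\,r\int_a^\infty f(\Phi_r(x))\,dx\;,
\end{equation}
where we substituted $t=r^2-\sqrt2\,rx$ and set
\begin{equation}\label{defs}
\Phi_r(x)=\Prob(Y<x)\;,\qquad Y=\frac{r^2-X}{\sqrt2\,r}\;,\qquad
a=\frac{r^2-N}{\sqrt2\,r}=s-\frac{s^2}{2\sqrt2\,r}\;.
\end{equation}

The variable $Y$ has mean $0$ and variance $1/2$ for every $r$. Chebyshev's
inequality gives $\min(\Phi_r(x),1-\Phi_r(x))\leq1/(2x^2)$, so by \eqref{adm}
\begin{equation}\label{dom}
|f(\Phi_r(x))|\leq C\min(1,|x|^{-3/2})\;.
\end{equation}
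This bound is integrable and independent of $r$. As $r\to\infty$, we have
$\Phi_r(x)\to\Phi(x)$ for each $x$. This is the central limit theorem for the
Poisson law: with $\eta=\theta/(\sqrt2\,r)$, the characteristic function
$\E\,e^{i\theta Y}=\exp[r^2(e^{-i\eta}-1+i\eta)]$ tends to $e^{-\theta^2/4}$.
By dominated convergence, $f\circ\Phi$ is integrable and
\begin{equation}\label{master}
\sup_{N\geq1}\left|\frac1{\sqrt2\,r}\sum_{k=1}^Nf(\lambda_k)
-\int_a^\infty f(\Phi(x))\,dx\right|
\leq\int_{-\infty}^\infty|f(\Phi_r(x))-f(\Phi(x))|\,dx
\;\xrightarrow[r\to\infty]{}\;0\;.
\end{equation}
The three regimes can now be read off.

(i) In the deep bulk, $r\leq R$ for some $R$. Dropping $e^{-t}$ in
\eqref{lambda} gives $\lambda_k\leq r^{2k}/k!$, so
$|f(\lambda_k)|\leq C(R^{2k}/k!)^{3/4}$. The series $\sum_{k\geq1}f(\lambda_k)$
therefore converges absolutely and uniformly. Letting $N\to\infty$ at fixed $r$
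in \eqref{master} shows that its sum, divided by $\sqrt2\,r$, tends to
$\int_{-\infty}^\infty f(\Phi(x))\,dx$ as $r\to\infty$.

(ii) In the extended bulk, $a\leq s\to-\infty$, so the integral over
$(a,\infty)$ in \eqref{master} tends to the integral over the whole line.

(iii) At the edge, $a-s\to0$ and $r/\sqrt N\to1$, uniformly for bounded $s$. As
$f$ is bounded, \eqref{master} gives
$\sum_{k\leq N}f(\lambda_k)=\sqrt{2N}\,[\int_s^\infty f(\Phi(x))\,dx+o(1)]$.

Taking $f=h_q$ proves (b) for the entropy.

{\it Full Counting Statistics.} The term $I$ of \eqref{schmidt} has $|I|$
particles in the disk and has probability $w_I$. Hence $N_r$ is distributed as a
sum of independent Bernoulli variables with means $\lambda_1,\dots,\lambda_N$,
and its cumulants are the sums of theirs. For a Bernoulli variable $B$ of mean
$u\in(0,1)$,
\begin{equation}\label{bern}
\ln\E\,e^{tB}=\ln(1-u)+\ln(1-we^t)\;,\qquad w=-\frac{u}{1-u}\;.
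\end{equation}
The $p$th derivative at $t=0$ is $-\Li_{1-p}(w)=c_p(u)$, which completes the
proof of (a). Replacing $B$ by $1-B$ gives
\begin{equation}\label{sym}
c_p(1-u)=(-1)^pc_p(u)\;,
\end{equation}
which is the equality of the two forms in \eqref{cp}. All moments of $B$ equal
$u$, so $c_p$ is a polynomial with $c_p(u)=u+O(u^2)$. By \eqref{sym} it vanishes
at $1$ as well as at $0$. It therefore satisfies \eqref{adm}, and taking $f=c_p$
above completes the proof of (b).

It remains to prove (c). For odd $p$, the function $c_p\circ\Phi$ is odd by
\eqref{sym}, so $\kappa_p=0$. For $p=2$ we have $c_2(u)=u(1-u)$. If $Z$ and $Z'$
are independent with distribution function $\Phi$, then $Z'-Z$ is a standard
Gaussian, and Fubini's theorem gives (compare Ref.~\cite{FL})
\begin{equation}
\kappa_2=\int_{-\infty}^\infty\Prob(Z<x<Z')\,dx=\E\max(Z'-Z,0)
=\frac1{\sqrt{2\pi}}\;.
\end{equation}
Since $\kappa_2$ and ${\cal K}_2^{\rm e}(s)$ are positive, both limits of
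$S_q(N,r)/\Var(N_r)$ follow from \eqref{scaling}.

Finally, suppose that $S_q^{\rm e}=\beta\,{\cal K}_2^{\rm e}$ on an open
interval, for a constant $\beta$. Differentiating gives $h_q(u)=\beta u(1-u)$ on
an interval, and hence on all of $(0,1)$ by analyticity. Now $h_q(1/2)=\ln2$ and
$h_q''(1/2)=-4q$, so $\beta=4\ln2=2q$. In particular $q=2\ln2>1$. Letting
$u\to0$ and using \eqref{hsmall} gives $2q=q/(q-1)$, that is, $q=3/2$. Since
$2\ln2\neq3/2$, this is a contradiction, and the theorem is proved.
\hfill$\square$

\medskip
To conclude, the entropies and the cumulants of a centered disk are all
integrals over the law of the same Poisson variable. The area law reflects the
fact that its standard deviation is $r$. In the extended bulk the integral
\eqref{exact} covers the whole Gaussian profile, which makes the ratio of
entropy to variance asymptotically constant. At the edge it covers only the part
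$x>s$, and the ratio depends on $s$. Rotational symmetry was needed for
\eqref{schmidt} and the Gaussian weight for the Poisson identity, so other
domains and potentials call for methods such as those of Refs.~\cite{CE,ABE}.

\newpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

Here we verify further statements that accompany the main results in
Ref.~\cite{LMS}. None of them is needed for the theorem.

\section{Limiting behavior of the scaling functions}

\subsection{Deep bulk}

As $r\to0$, the bound $|f(\lambda_k)|\leq C(r^{2k}/k!)^{3/4}$ shows that the
terms $k\geq2$ contribute $O(r^3)$. Since $\lambda_1=1-e^{-r^2}\sim r^2$,
Eq.~\eqref{hsmall} and $c_p(u)\sim u$ give
\begin{equation}
S_q^{\rm b}(r)\sim\frac{q}{q-1}\,r^2\quad(q>1)\;,\qquad
S_1^{\rm b}(r)\sim-2r^2\ln r\;,\qquad
{\cal K}_p^{\rm b}(r)\sim r^2\;.
\end{equation}

\subsection{Edge}

As $x\to+\infty$, we have $v=1-\Phi(x)\sim e^{-x^2}/(2\sqrt\pi\,x)$. By
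\eqref{hsmall} and \eqref{sym}, the integrands $h_q\circ\Phi$ (for $q>1$),
$h_1\circ\Phi$ and $c_p\circ\Phi$ are asymptotic to $qv/(q-1)$, $x^2v$ and
$(-1)^pv$ respectively. L'H\^opital's rule then gives, as $s\to+\infty$,
\begin{equation}
S_q^{\rm e}(s)\sim\frac{q}{q-1}\,\frac{e^{-s^2}}{4\sqrt\pi\,s^2}\quad(q>1)\;,
\qquad S_1^{\rm e}(s)\sim\frac{e^{-s^2}}{4\sqrt\pi}\;,\qquad
{\cal K}_p^{\rm e}(s)\sim(-1)^p\frac{e^{-s^2}}{4\sqrt\pi\,s^2}\;.
\end{equation}
Thus $S_q^{\rm e}/{\cal K}_2^{\rm e}$ tends to $\alpha_q$ as $s\to-\infty$ and
to $q/(q-1)$ as $s\to+\infty$, the latter limit being infinite for $q=1$.
Jensen's inequality gives $0\leq h_q\leq h_1$. By dominated convergence,
$S_q^{\rm b}(r)$, $S_q^{\rm e}(s)$ and $\alpha_q$ are therefore continuous in
$q\geq1$, including at $q=1$.

\section{The mean number of particles}

We have $\moy{N_r}=\sum_{k\leq N}\lambda_k$ and
$\sum_{k\geq1}\lambda_k=\E X=r^2$. For $r^2<N$, Chebyshev's inequality gives
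\begin{equation}
0\leq r^2-\moy{N_r}=\int_N^\infty\Prob(X>t)\,dt\leq\frac{r^2}{N-r^2}\;,
\end{equation}
so $\moy{N_r}\sim r^2$ in regimes (i) and (ii). The identity \eqref{exact} only
requires $f(1)=0$, so it holds for $f(u)=1-u$. At the edge $a$ is bounded, and
$1-\Phi_r(x)\leq1/(2x^2)$ for $x>0$. Dominated convergence then gives
\begin{equation}
\moy{N_r}=N-\sqrt{2N}\left[\frac12\int_s^\infty\erfc(x)\,dx+o(1)\right]\;.
\end{equation}

\section{The amplitudes in the extended bulk}

Reference \cite{LMS} stresses that \eqref{prop} holds although the higher even
cumulants are as large as the variance. It also contrasts $\alpha_q$ with the
constant $(\pi^2/6)(1+1/q)$ found when those cumulants are negligible. The
amplitudes can be evaluated numerically (see \cite{LMS,BESW}). Here we prove
that
\begin{equation}\label{signs}
(-1)^{n-1}\kappa_{2n}>0\quad(n\geq1)\;,\qquad
\alpha_1<\frac{\pi^2}{3}\;,\qquad\alpha_2>\frac{\pi^2}{4}\;.
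\end{equation}
So $\alpha_q$ and $(\pi^2/6)(1+1/q)$ are different functions of $q$, although by
continuity they agree at some $q\in(1,2)$.

Let $L(y)=1/(1+e^{-y})$ and $g=\Phi^{-1}\circ L$, an odd real-analytic function.
By \eqref{bern}, $c_p(L(y))=L^{(p-1)}(y)$. With $H_q=h_q\circ L$, the
substitution $x=g(y)$ gives
\begin{equation}\label{logit}
\kappa_p=\int_{-\infty}^\infty L^{(p-1)}(y)\,g'(y)\,dy\;,\qquad
\sigma_q=\int_{-\infty}^\infty H_q(y)\,g'(y)\,dy\;.
\end{equation}

We first show that $g'$ is a mixture of Gaussians. We use the classical identity
\[
\Phi(x)(1-\Phi(x))=\frac1\pi\int_0^1\frac{e^{-x^2(1+t^2)}}{1+t^2}\,dt\;,
\]
whose two sides have the same derivative and agree at $x=0$. Define smooth
functions $W$ and $G$ on $[0,\infty)$ by $W(y^2)=g'(y)$ and $G(y^2)=g(y)^2$.
From $g'=L(1-L)/\Phi'(g)$ and $g(y)/y=\int_0^1g'(ty)\,dt$ we get
\begin{equation}\label{WG}
W(v)=\frac1{\sqrt\pi}\int_0^1\frac{e^{-t^2G(v)}}{1+t^2}\,dt\;,\qquad
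G'(v)=W(v)\int_0^1W(t^2v)\,dt\;.
\end{equation}
Suppose that $(-1)^jW^{(j)}\geq0$ for $0\leq j\leq n$, as is true for $n=0$. By
the second equation and Leibniz's rule, the same inequalities hold for $G'$. The
function $E=e^{-t^2G}$ satisfies $-E'=t^2G'E$, and successive differentiation
gives $(-1)^jE^{(j)}\geq0$ for $j\leq n+1$. The first equation transfers these
inequalities to $W$. By induction they hold for all $j$.

Bernstein's theorem \cite{Fel} states that a smooth function on $[0,\infty)$
with $(-1)^jW^{(j)}\geq0$ for all $j$ is the Laplace transform of a finite
positive measure $\nu$ on $[0,\infty)$. Hence
$g'(y)=\int e^{-\tau y^2}\nu(d\tau)$, and $\nu(\{0\})=0$ because $W(\infty)=0$
by \eqref{WG}. Writing each Gaussian as a Fourier integral, we obtain
$g'(y)=\int\cos(ky)\,m(dk)$, where $m$ is a nonzero finite positive measure
without atoms.

The Fourier transform of the logistic density $L'$ is
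$\psi(k)=\pi k/\sinh(\pi k)>0$. Fubini's theorem in \eqref{logit} therefore
gives
\begin{equation}
\kappa_{2n}=(-1)^{n-1}\int k^{2n-2}\psi(k)\,m(dk)\;,\qquad
\sigma_q=\int\widehat H_q(k)\,m(dk)\;,
\end{equation}
which proves the first claim in \eqref{signs}. Direct differentiation gives
$H_1'(y)=-yL'(y)$ and $H_2''(y)=2L'(y)-4L'(2y)$. Hence, for $k\neq0$,
\begin{equation}
\widehat H_1(k)=\psi(k)\,\frac{\pi k\coth(\pi k)-1}{k^2}
<\frac{\pi^2}{3}\,\psi(k)\;,\qquad
\widehat H_2(k)=2\psi(k)\,\frac{\cosh(\pi k/2)-1}{k^2}
>\frac{\pi^2}{4}\,\psi(k)\;.
\end{equation}
Integrating against $m$ and dividing by $\kappa_2=\int\psi\,dm$ proves the other
two claims.

\end{document}
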